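# Divergence of Collocation on Generic Networks, and a Mesh Condition for Convergence

Claude

*Autonomous unpublished manuscript*

**Summary.** — The anomalous potential $T$ never belongs to the Hilbert space of its own empirical covariance function, and Sansò and Tscherning left open whether collocation with this kernel converges to $T$. We study the question for one given potential, observed at points, whose degree variances $\sigma_n^2$ $(n\ge2)$ are all positive.

If $T$ is Lipschitz on the boundary sphere and is not harmonic down to any smaller sphere, the solutions are unbounded for a dense sequence of boundary points that is generic in the sense of Baire.

If the points may also lie in a small ball above the surface, or on a piece of topography that is inside the domain of harmonicity and contains no analytic arc, the answer is complete for every harmonic kernel whose space contains the solid harmonics. Convergence on all dense sequences holds exactly when $T$ belongs to the space. Otherwise, for a generic sequence, subsequences of the solutions converge above the data to every potential.

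Finally, let $T$ be harmonic down to a Bjerhammar sphere inside a $C^2$ surface, with $\sigma_n$ decreasing at most geometrically. With the empirical covariance, $N$ points on or above the surface give an error $O(Ne^{-c/h})$, where $h$ is their mesh on the surface. Hence $h\log N\to0$ ensures convergence. For every such $T$, boundedness of $h\log N$ does not, if points above the surface are admitted.

## 0. — INTRODUCTION

Collocation (Krarup, 1969) approximates the anomalous potential $T$ by the element of least norm in a reproducing kernel Hilbert space $H_K$ that fits the observations. It converges when $T\in H_K$ and the observation functionals are complete (Moritz, 1976; Tscherning, 1978). The first hypothesis is doubtful for kernels harmonic down to a Bjerhammar sphere. It is always false for the kernel selected by the least squares principle, the empirical covariance function $C$ of $T$ (Tscherning, 1977).

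Sansò and Tscherning (1980) observed that a fixed complete sequence of observations always recovers some functions outside $H_C$, so that $T$ might be one of them. They proved convergence for smoothed versions of $T$ and left the case of $T$ itself open.

The later convergence theorems known to us add a hypothesis or change the meaning of convergence. Krarup (1981) uses a hybrid norm, and Sansò and Venuti (2011) work in the stochastic interpretation. For kernels of Sobolev type, functions outside $H_K$ are recovered from well separated points (Narcowich, Sun, Ward and Wendland, 2007; Hangelbroek, Narcowich and Ward, 2010; Ehring, Vogel and Haasdonk, 2025).

In the other direction, Vazquez and Bect (2009) ask which functions are recovered from all sequences of points. They note that unbounded Lebesgue constants produce *some* continuous function that is not. Such an argument cannot decide the present problem, because changing the function also changes the kernel. We shall instead keep $T$ fixed and move the points.

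Section 2 treats data on the boundary sphere. Collocation with the empirical covariance diverges on a generic dense network for *every* Lipschitz potential with positive degree variances that cannot be continued down to a smaller sphere. No regular behaviour of the degree variances is assumed.

Section 3 proves the converse of the theorem of Moritz and Tscherning for each individual potential. Here the kernel is arbitrary, provided that its space contains the solid harmonics, and the observation region must contain a ball or a "rough" piece of surface inside the domain of harmonicity. In this setting no potential is recovered on all dense networks by its own empirical covariance.

Section 4 determines, up to a constant factor, how fast the mesh must decrease to guarantee convergence for data on or above a $C^2$ surface. It applies to potentials harmonic down to a Bjerhammar sphere whose degree variances decrease at most geometrically.

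The divergent networks depend on $T$, and our constructions use clustered points. We make no claim of divergence on uniform grids.

## 1. — THE SETTING

a) — Let $\sigma$ be the unit sphere, $\Omega$ its exterior, and $u_{nm}=r^{-n-1}Y_{nm}$, where the real spherical harmonics $Y_{nm}$ have mean square 1. A *potential* is a function harmonic in $\Omega$ with a development

$$T=\sum_{n\ge2}\sum_{m=-n}^n a_{nm}u_{nm},\qquad \sigma_n^2=\sum_m a_{nm}^2 .$$

We write $T_{\le n}$ and $T_{>n}$ for the parts of degree $\le n$ and $>n$, and $\mathcal P$ for the space of finite developments.

By $H_K$ we mean any Hilbert space of potentials that contains $\mathcal P$ and has a reproducing kernel $K$. The kernel is assumed continuous on the union of $\Omega$ and the observation region. We put $K_P=K(P,\cdot)$.

Whenever the empirical covariance is used, we assume $\sum\sigma_n^2<\infty$ and $\sigma_n>0$ for all $n\ge2$. With $d\alpha$ the Haar probability on the rotations, it is

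$$C(P,Q)=\int T(\alpha P)\,T(\alpha Q)\,d\alpha=\sum_n\sigma_n^2\,(r_Pr_Q)^{-n-1}P_n(\cos\psi_{PQ}). \tag{1.1}$$

The norm of $H_C$ satisfies

$$\Big\|\sum b_{nm}u_{nm}\Big\|^2=\sum\frac{2n+1}{\sigma_n^2}\,b_{nm}^2,\qquad \|T_{\le n}\|^2=(n+1)^2-4, \tag{1.2}$$

so $T\notin H_C$. The letters $A$ and $c$ denote large and small positive constants, which may change from line to line.

b) — We need the following form of Runge's theorem.

**Lemma 1** — *Let $Q_1,\dots,Q_k$ be distinct points with $1\le r<R$, let $f_j$ be harmonic near $Q_j$, and let $V$ be a potential. For every $l\ge0$ and $\varepsilon>0$ there is $v\in\mathcal P$ with the same Taylor polynomial of order $l$ as $f_j$ at each $Q_j$, and with $|v-V|<\varepsilon$ for $r\ge R$.*

*Proof.* Let $J$ be the finite-dimensional space of all such $k$-tuples of Taylor polynomials. Suppose that $\nu+\mu$ annihilates $\mathcal P$, where $\nu$ is a measure on $r=R$ and $\mu$ is a functional on $J$, represented by a distribution supported at the $Q_j$.

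The Newtonian potential of $\nu+\mu$ is affine near the origin, and therefore throughout $\{r<R\}\setminus\{Q_j\}$. Thus $\mu$ is the Laplacian of a distribution supported at the $Q_j$, and it vanishes on $J$. Then $\nu$ annihilates $\mathcal P$, and hence $V$.

By the Hahn–Banach theorem, elements of $\mathcal P$ approximate simultaneously $V$ on $r=R$ and the given element of $J$. In particular $\mathcal P\to J$ is onto, so a small correction makes the Taylor polynomials exact. The maximum principle gives the bound for $r\ge R$. ∎

In particular, evaluations at distinct points are independent on $H_K$. For a finite set $X$, the collocation solution $S_XT$ is the unique element of $\operatorname{span}\{K_Q:Q\in X\}$ that equals $T$ on $X$. On $H_K$, the operator $S_X$ is the orthogonal projector onto this span.

A *network* is a sequence $Q_1,Q_2,\dots$ of distinct points, and $\hat T_N$ is the solution for its first $N$ points.

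c) — Let $D$ be compact and without isolated points. A property holds for a *generic* network in $D$ if it holds on a dense $G_\delta$ subset of $D^{\mathbb N}$. A generic sequence has distinct terms and is dense in $D$. The definition of the product topology gives the following criterion.

(G) Suppose that, for each $N$, a condition on $N$-tuples of distinct points is open. Suppose also that, for each $M$, a dense set of $M$-tuples can be prolonged to tuples satisfying the condition. Then a generic network satisfies it for some $N$.

By Baire's theorem, countably many such conditions can be imposed together.

## 2. — DIVERGENCE WITH OBSERVATIONS ON THE BOUNDARY SPHERE

In this section the kernel is $C$, all points lie on $\sigma$, and $T$ is continuous up to $\sigma$ with Lipschitz boundary values. By (1.1),

$$\|C_P-C_Q\|\le A\operatorname{dist}(P,Q)\qquad(P,Q\in\sigma). \tag{2.1}$$

For a finite set $Z=\{Z_i\}$ let $\lambda(Z)$ be the least eigenvalue of the matrix $\mathbf C_Z=\{C(Z_i,Z_j)\}$. Write $S_ZT=\sum a_iC_{Z_i}$ and put

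$$\Phi(Z)=\sqrt{\lambda(Z)}\;|a|,$$

where $|a|$ is the Euclidean norm. We first show that $\Phi$ is unbounded on subsets of great circles. We then show that small displacements of the points convert a large $\Phi$ into a large solution.

**Lemma 2** — *If $\Phi(Z)$ is bounded over all finite subsets of all great circles, then $\limsup\sigma_n^{1/n}<1$.*

*Proof.* By (1.1) and the rotational invariance of $C$,

$$\int\Phi(\alpha Z)^2\,d\alpha=\lambda(Z)\operatorname{Tr}\mathbf C_Z^{-1}.$$

On a great circle we have $C=\sum_{m\in\mathbb Z}\nu_me^{im\psi}$ with $\nu_{-m}=\nu_m$. Take for $Z$ a set of $n$ equally spaced points, with $n\ge3$ odd. The eigenvalues of $\mathbf C_Z$ are $n\mu_k^{(n)}$, $0\le k<n$, where

$$\mu_k^{(n)}=\sum_{m\equiv k\ (\mathrm{mod}\ n)}\nu_m .$$

With $\ell_n=\min_k\mu_k^{(n)}$, the hypothesis gives

$$\sum_k 1/\mu_k^{(n)}\le A/\ell_n. \tag{2.2}$$

We use the classical formula

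$$P_N(\cos\psi)=\sum_{p=0}^N w_pw_{N-p}\,e^{i(N-2p)\psi},\qquad w_p=4^{-p}\binom{2p}{p}.$$

The $w_p$ decrease, $w_p\ge\frac12(p+1)^{-1/2}$, and $w_0+\dots+w_p=(2p+1)w_p$. Put $\tau_n=\sum_{N\ge n}\sigma_N^2$. We claim that, for $m,J\ge0$,

$$\sum_{|i|\ge m}\nu_i\le\tau_m,\qquad \tau_n\le8n\,\ell_n,\qquad \sum_{i=0}^J\nu_{m+2i}\le2(J+1)\,\nu_m. \tag{2.3}$$

The first inequality follows from $P_N(1)=1$.

For the second, note that $w_pw_{N-p}\ge1/(2N+4)$. Since $n$ is odd, each class modulo $n$ contains at least $(N+1)/(2n)$ of the numbers $N-2p$ when $N\ge n$.

For the third, we have $\nu_m=\sum_{p\ge0}\sigma_{m+2p}^2w_pw_{m+p}$ and

$$\nu_{m+2i}\le\sum_{p\ge i}\sigma_{m+2p}^2\,w_{p-i}\,w_{m+p}.$$

The mean of any final segment of $w_0,\dots,w_p$ is at most the mean of the whole list, which is at most $2w_p$. This proves (2.3).

Now choose $k$ with $\mu_k^{(n)}=\ell_n$, let $J\ge1$, and put $n'=n+2J$. Consider the $J+1$ distinct classes $k+2i$ modulo $n'$, $0\le i\le J$. Their members $k+2i+jn'$ with $j=0,1,-1,-2$ have absolute values

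$$k+2i,\qquad (k+n)+2(J+i),\qquad (n-k)+2(J-i),\qquad (2n-k)+2(2J-i).$$

Each of $\nu_k,\nu_{k+n},\nu_{n-k},\nu_{2n-k}$ is at most $\ell_n$, and all other members have absolute value at least $2n$. So (2.3) yields

$$\sum_{i=0}^J\mu_{k+2i}^{(n')}\le AJ\ell_n+\tau_{2n}.$$

Combining this with (2.2) for $n'$ by the Cauchy–Schwarz inequality, we get

$$\ell_{n+2J}\le A\left(\frac{\ell_n}{J}+\frac{\tau_{2n}}{J^2}\right). \tag{2.4}$$

Take first $J=(n-1)/2$. Since $\tau_{2n}\le\tau_n\le8n\ell_n$, we find $\ell_{2n-1}\le A\ell_n/n$. Therefore

$$\tau_{2n}\le\tau_{2n-1}\le16n\,\ell_{2n-1}\le A\ell_n .$$

Inserted in (2.4), this gives $\ell_{n+2J}\le A\ell_n/J$ for all $J$. For one fixed large $J$ we thus have $\ell_{n+2J}\le\ell_n/2$ for all odd $n\ge3$. By (2.3), $\tau_n$ decreases geometrically. ∎

**Lemma 3** — *Let $\Gamma_0$ be a great circle, $X_0\subset\sigma\setminus\Gamma_0$ a finite set, and $R\ge1$. Suppose that the functions $S_XT$, for all finite $X$ with $X_0\subset X\subset\sigma$, are uniformly bounded on $r=R$. Then $\Phi$ is bounded over the finite subsets of all great circles sufficiently near $\Gamma_0$.*

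*Proof.* *Auxiliary functions.* Let $X_0=\{Q_j\}$ and $\Gamma_0=\{z=0\}$. There are $g,f_j\in\mathcal P$, all vanishing on $\Gamma_0$, such that $f_j(Q_i)=\delta_{ij}$, $g(Q_i)=0$, and $g$ has positive derivative across $\Gamma_0$.

To see this, look for boundary values $z\pi$ with $\pi$ a polynomial. Prescribing the values on $X_0$ and removing degrees 0 and 1 imposes finitely many linear conditions on $\pi$. They are given by measures that are independent on $\sigma\setminus\Gamma_0$. So they can be met by a continuous function equal to 1 on $\Gamma_0$, and then by a polynomial uniformly close to it.

For a great circle $\Gamma$ near $\Gamma_0$, rotate these functions and take linear combinations to restore their values on $X_0$. The new $g,f_j$ stay in a bounded subset of a fixed finite-dimensional subspace of $\mathcal P$. The hypothesis bounds each harmonic coefficient of $S_XT$, so

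$$|\langle S_XT,g\rangle|\le A,\qquad|\langle S_XT,f_j\rangle|\le A\qquad(X\supset X_0). \tag{2.5}$$

If $P'$ is obtained by moving $P\in\Gamma$ a small signed distance $d\ne0$ perpendicularly to $\Gamma$, then $P'\notin X_0$ and

$$c\le g(P')/d\le A. \tag{2.6}$$

All constants are independent of $\Gamma$ and of the finite set $Z\subset\Gamma$, which we now fix. Put $\lambda=\lambda(Z)$, $X=X_0\cup Z$, $s=S_XT$ and $e=T-s$.

*The effect of $X_0$.* If $u=\sum\beta_iC_{Z_i}+\sum\beta_j^0C_{Q_j}$, then $\beta_j^0=\langle u,f_j\rangle$. The second sum therefore has norm at most $A\|u\|$, and

$$\sqrt\lambda\,|\beta|\le A\|u\|. \tag{2.7}$$

Write $s=\sum b_iC_{Z_i}+s^0$ in this way. By (2.5), $\|s^0\|\le A$. Since $S_ZT=S_Zs=\sum b_iC_{Z_i}+S_Zs^0$, we get $\sqrt\lambda\,|a-b|\le A$. It remains to bound $\sqrt\lambda\,|b|$, and we may assume $b\ne0$.

*The displacement.* Move each $Z_i$ perpendicularly to $\Gamma$ to a point $Z_i'$, by the signed distance

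$$d_i=\varepsilon\sqrt\lambda\;b_i/|b|.$$

Here $\varepsilon$ is a small constant; recall that $\lambda\le\sum\sigma_n^2$. We first show that

$$|e(Z_i')|\le A|d_i|. \tag{2.8}$$

This is clear if $d_i=0$. Otherwise let $k=C_{Z_i'}-S_XC_{Z_i'}$. Then $\|k\|\le A|d_i|$ by (2.1), and $\langle k,g\rangle=g(Z_i')$ because $g$ vanishes on $X$. Adding the single point $Z_i'$ to $X$ changes the solution by $e(Z_i')\,k/\|k\|^2$. Taking the scalar product with $g$ and using (2.5) and (2.6) proves (2.8).

Now put $X'=X_0\cup\{Z_i'\}$ and

$$\gamma=S_{X'}g=\sum\beta_iC_{Z_i'}+\sum\beta_j^0C_{Q_j}.$$

Replacing each $Z_i'$ by $Z_i$ changes this sum by at most $A|\beta||d|=A\varepsilon\sqrt\lambda\,|\beta|$ in norm. For small $\varepsilon$, (2.7) thus gives $\sqrt\lambda\,|\beta|\le A\|\gamma\|$. Consequently

$$\|\gamma\|^2=\sum\beta_i\,g(Z_i')\le A|\beta||d|\le A\varepsilon\|\gamma\|,$$

so that $\|\gamma\|\le A\varepsilon$ and $|\beta||d|\le A\varepsilon^2$. By (2.1), $|\gamma(Z_i)-g(Z_i')|\le A\varepsilon|d_i|$. Since $\gamma$ and $e$ vanish on $X_0$,

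$$\begin{aligned}\langle S_{X'}T,g\rangle&=\langle s,\gamma\rangle+\langle S_{X'}T-s,\gamma\rangle\\&=\sum b_i\gamma(Z_i)+\sum\beta_ie(Z_i')\\&\ge(c-A\varepsilon)\,\varepsilon\sqrt\lambda\,|b|-A\varepsilon^2 .\end{aligned}$$

Fix $\varepsilon$ so small that $c-A\varepsilon>0$. The left side is bounded by (2.5), and hence so is $\sqrt\lambda\,|b|$. ∎

**Theorem (2.I).** — *Let $T$ be a potential with Lipschitz boundary values and with $\sigma_n>0$ for all $n\ge2$. Suppose that $T$ is not harmonic down to any smaller concentric sphere, that is, $\limsup\sigma_n^{1/n}=1$. Then, for a generic network on $\sigma$, collocation with the empirical covariance of $T$ satisfies*

$$\limsup_{N\to\infty}\ \max_{r=R}|\hat T_N|=\infty\qquad\text{for every }R\ge1 .$$

*In particular $\hat T_N$ does not converge, even weakly, in any space $H_K$.*

*Proof.* By lemma 2 there are finite subsets of great circles $\Gamma_j$ along which $\Phi\to\infty$. Passing to a subsequence, we may assume $\Gamma_j\to\Gamma_0$.

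Let $R$ and $k$ be positive integers. By lemma 3, every finite set disjoint from $\Gamma_0$ can be enlarged to a set $X$ with $\max_{r=R}|S_XT|>k$. Apply (G) for all $R$ and $k$; the maximum principle covers the remaining radii. For the last assertion, a weakly convergent sequence is bounded in norm, and so on every sphere $r=R>1$. ∎

REMARK 1 — The Newtonian potential of a bounded density in the unit ball is of class $C^1$. So the Lipschitz hypothesis holds for every such model of the Earth.

## 3. — A NECESSARY AND SUFFICIENT CONDITION FOR ARBITRARY KERNELS

We now admit points inside the domain of harmonicity. The idea is to find $v\in H_K$, far from $T$, that agrees with $T$ on a set large enough to determine the elements of $H_K$. Observations on this set force the solutions towards $v$.

A) — A *rough patch* is a non-empty $C^1$ surface that contains no regular real-analytic arc.

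**Lemma 4** — *Let $U$ be a closed disc. For all $f$ in a dense $G_\delta$ subset of $C^\infty(U)$, the graph of $f$ contains no analytic arc. In particular every ball contains a rough patch.*

*Proof.* Let $F_k$ consist of those $f$ for which there is a curve $\gamma:(-1/k,1/k)\to U$ with $|\gamma'(0)|=1$, such that $\gamma$ and $f\circ\gamma$ extend holomorphically to $|t|<1/k$ with bound $k$. These sets are closed by Montel's theorem. Their union contains every $f$ whose graph has an analytic arc.

Fix $m$ and put $\chi(x,y)=\sin x+2\sin y$. On every line, $\chi$ is a bounded non-constant solution of a linear differential equation of order four with constant coefficients. So its derivatives of orders $m+2,\dots,m+5$ along the line never vanish together. By periodicity and compactness, the largest of their moduli has a positive lower bound.

The functions $f_\omega=f+\omega^{-m-1}\chi(\omega\,\cdot)$ tend to $f$ in $C^m$ as $\omega\to\infty$. By the chain rule, the largest modulus of the corresponding four derivatives of $f_\omega\circ\gamma$ at 0 tends to infinity, uniformly over the curves $\gamma$ with the above bounds. Cauchy's estimates then give $f_\omega\notin F_k$ for large $\omega$. Thus $F_k$ has empty interior. ∎

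We shall also use an elementary fact.

(F) If a real-analytic function $u\not\equiv0$ on a connected analytic manifold vanishes on a non-empty set $E$, then a non-empty relatively open part of $E$ lies in a regular analytic hypersurface.

Indeed, take a point of $E$ where the order $k$ of vanishing of $u$ is least. Some derivative of order $k-1$ has non-zero gradient there and vanishes on $E$ nearby.

B) — The next lemma provides a cone that determines a harmonic function. Questions of this kind go back to Agranovsky and Krasnov (2000) and Mangoubi and Weller Weiser (2017), who consider quadratic cones. The reduction to leading terms in lemma 6 is in the manner of Logunov and Malinnikova (2015).

**Lemma 5** — *There is a real homogeneous harmonic polynomial $p(x,y,z)$ of degree 5 such that*

*(a) for every real $(x,y)\ne(0,0)$, $p$ has five distinct real roots in $z$;*

*(b) every homogeneous harmonic polynomial divisible by $p$ is a constant multiple of $p$.*

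*Proof.* Property (a) holds for all real harmonic quintics near $r^5P_5(z/r)$.

For $n>5$, consider the complex harmonic quintics $p$ for which $q\mapsto\Delta(pq)$ is not injective on forms of degree $n-5$. They form an algebraic set. If all these sets are proper, almost every real harmonic quintic satisfies (b). It is therefore enough to show that

$$p^*=r^5P_5(z/r)+\xi^5,\qquad\xi=x+iy,$$

divides no non-zero harmonic form $h$ of degree $n>5$.

Suppose $h=p^*q$. On the unit sphere without its poles we have $\bar\xi=(1-z^2)/\xi$. So there are unique finite expansions $h=\sum_{k\in\mathbb Z}\xi^kh_k(z)$ and $q=\sum_{k\in\mathbb Z}\xi^kq_k(z)$ with polynomial coefficients. By Rodrigues' formula, $h_k$ is a constant multiple of $(d/dz)^{n+k}(z^2-1)^n$ for $k\ge-n$, and $h_k=0$ for $k<-n$.

Let $m$ be the least index with $q_m\ne0$, and put $f=h_m$. For some constant $\beta$,

$$f=P_5\,q_m,\qquad\beta f^{(5)}=P_5\,q_{m+5}+q_m. \tag{3.1}$$

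With $b=n(n+1)$, the function $f$ satisfies

$$(1-z^2)f''-2(m+1)zf'+\big(b-m(m+1)\big)f=0. \tag{3.2}$$

At each zero of $P_5$ we have $f=0$, and hence $f'\ne0$. By (3.1) there is a constant $\kappa\ne0$ such that, at all five zeros,

$$f^{(5)}/f'=\kappa\,P_5^{(5)}/P_5'. \tag{3.3}$$

Put $y_j=(1-z^2)^{j/2}f^{(j)}$ and $s=2z/\sqrt{1-z^2}$. Differentiating (3.2) gives

$$y_{j+2}=(m+j+1)\,s\,y_{j+1}-\big(b-(m+j)(m+j+1)\big)\,y_j .$$

Starting from $y_0=0$ and writing $\mu=(m+1)(m+4)$, we obtain

$$y_5/y_1=\mu(\mu+2)s^4-3(\mu+2)(b-\mu)s^2+b^2-(2\mu+6)b+\mu(\mu+2).$$

For $P_5$ itself $(b=30,\ \mu=4)$ this is $24s^4-468s^2+504$. By (3.3), the first quartic equals $\kappa$ times the second at five distinct values of $s$, and so identically.

The leading coefficients give $\mu(\mu+2)\ne0$. The coefficients of $s^2$ then give $b=15\mu/2$. The constant terms give $b(b-2\mu-6)=20\mu(\mu+2)$, which reduces to $85\mu=340$. Hence $b=30$ and $n=5$, a contradiction. ∎

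C) — For the rest of this section we make the following assumptions.

- $H_K$ is any space as in section 1.
- $\Omega'\subset\Omega$ is open and connected, and $T$ is harmonic in $\Omega'$.
- $D\subset\overline{\Omega'}$ is compact, has no isolated points, and contains a rough patch lying in $\Omega'$.
- $T$ is continuous on $\Omega'\cup D$, and $R>\max_Dr$.

We write $T\in H_K$ if $T$ coincides on $\Omega'$ with an element of $H_K$.

**Lemma 6** — *Let $T\notin H_K$. Given a finite set $X_0\subset D$, a potential $V$ and $\varepsilon>0$, there are $v\in\mathcal P$ and a union $\Gamma\subset(D\cap\Omega')\setminus X_0$ of five compact arcs such that*

*(a) $|v-V|<\varepsilon$ for $r\ge R$;*

*(b) $v=T$ on $X_0\cup\Gamma$;*

*(c) no non-zero element of $H_K$ vanishes on $\Gamma$.*

*Proof.* Choose a point $O\notin X_0$ on the patch. Take Cartesian coordinates centred at $O$ in which the patch is $y=\varphi(x,z)$, with $\varphi(0)=0$ and $\nabla\varphi(0)=0$. By lemma 1 there is $v\in\mathcal P$ that satisfies (a), equals $T$ on $X_0$, and is such that the Taylor series of $w=T-v$ at $O$ begins with the quintic $p$.

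The function $\rho^{-5}w(\rho\cos\theta,\rho\sin\theta,\rho\zeta)$ is analytic near $\rho=0$, where it equals $p(\cos\theta,\sin\theta,\zeta)$. By lemma 5(a) and the implicit function theorem, $w$ vanishes on five connected analytic surfaces

$$F_j:\quad z=\rho\,\zeta_j(\rho,\theta),\qquad0<\rho<\rho_0,$$

where the $\zeta_j(0,\theta)$ are the five roots.

The surface $F_j$ meets the patch where

$$\sin\theta=\rho^{-1}\varphi\big(\rho\cos\theta,\ \rho\,\zeta_j(\rho,\theta)\big).$$

The right side and its $\theta$-derivative tend to zero uniformly as $\rho\to0$. For small $\rho$ there is thus a unique solution $\theta_j(\rho)\in[-1,1]$, continuous in $\rho$. This gives a compact arc $\Gamma_j$ lying both in $F_j$ and in the patch, as near $O$ as we wish. Put $\Gamma=\bigcup\Gamma_j$. Then (b) holds.

Let $u\in H_K$ vanish on $\Gamma$. If $u$ did not vanish on all of $F_j$, then by (F) the arc $\Gamma_j$ would contain an analytic arc, contrary to roughness. So $u$ vanishes on all five surfaces.

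Consider any non-zero harmonic function near $O$ that vanishes on these surfaces. Its leading form $h$ vanishes at the five roots of $p(x,y,\cdot)$ for every $(x,y)\ne(0,0)$. Division with remainder in $z$ shows that $p$ divides $h$. By lemma 5(b), $h$ is a constant multiple of $p$.

If $u\ne0$, its leading form is therefore $\kappa p$ with $\kappa\ne0$. The function $u-\kappa w$ vanishes on the five surfaces and has no terms of degree $\le5$, so it is zero. Then $T=v+u/\kappa$ throughout $\Omega'$, contrary to $T\notin H_K$. ∎

The theorem below also covers collocation with a hybrid norm. For $\eta_N>0$, the *smoothing solution* is the minimizer in $H_K$ of

$$\sum_{i=1}^N\big(u(Q_i)-T(Q_i)\big)^2+\eta_N\|u\|^2 .$$

For $\eta_N=0$ it is the ordinary solution.

**Theorem (3.I).** — *Under the assumptions of C):*

*(i) If $T\in H_K$, then $\hat T_N\to T$ in $H_K$ for every dense network in $D$.*

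*(ii) If $T\notin H_K$, a generic network in $D$ has the following property: for every potential $V$, some subsequence of $\hat T_N$ converges to $V$ uniformly on $r\ge R$. The same holds for the smoothing solutions, for any prescribed sequence $\eta_N=o(N)$.*

*Thus collocation converges to $T$ on all dense networks in $D$ if and only if $T\in H_K$.*

*Proof.* (i) By (F), a non-zero potential cannot vanish on a rough patch, since an open part of the patch would then be an analytic surface. So the functions $K_{Q_i}$ are complete, and the projections $\hat T_N$ converge to $T$. This is the classical theorem.

(ii) Let the first points form any finite set $X_0$. Given $V$ and $\varepsilon$, take $v$ and $\Gamma$ from lemma 6. Continue with distinct points of $\Gamma$, equidistributed for a non-atomic probability measure $\nu$ with support $\Gamma$. All the observations are then values of $v$. Comparing the solution with $v$ gives

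$$\|\hat T_N\|\le\|v\|,\qquad\frac1N\sum_{i=1}^N(\hat T_N-v)^2(Q_i)\le\frac{\eta_N}{N}\|v\|^2\to0 .$$

Weak convergence in $H_K$ implies uniform convergence on compact subsets of $\Omega$. Every weak limit $u$ of a subsequence therefore satisfies $\int(u-v)^2d\nu=0$, and $u=v$ by lemma 6(c). Hence $|\hat T_N-V|<2\varepsilon$ on $r=R$ for all large $N$.

Now apply (G) to the conditions "$N\ge k$ and $\max_{r=R}|\hat T_N-V|<1/k$", where $k\in\mathbb N$ and $V\in\mathcal P$ has rational coefficients. These $V$ approximate every potential uniformly on $r\ge R$, and the maximum principle completes the proof. ∎

REMARK 2 — By lemma 4, $D$ may be a shell of arbitrarily small thickness over the Earth, or the surface together with one small ball above it. If $T$ is harmonic across the topography, $D$ may be the surface alone, provided that one piece of it is rough. For $K=C$, case (ii) always occurs. With a kernel harmonic down to a Bjerhammar sphere, it occurs whenever $T$ cannot be continued that far.

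## 4. — THE MESH THAT GUARANTEES CONVERGENCE

Let $\sigma$ now be a Bjerhammar sphere, strictly enclosed by a closed connected $C^2$ surface $\Sigma$. The kernel is the empirical covariance, and we assume

$$\sum\sigma_n^2<\infty,\qquad\sigma_n\ge a^n\quad(n\ge2)\ \text{ for some }a>0. \tag{4.1}$$

This includes degree variances of the type of Tscherning and Rapp (1974), and it permits very irregular ones.

The observation points lie on or outside $\Sigma$. The *mesh* $h_N$ is the largest distance from a point of $\Sigma$ to $\{Q_1,\dots,Q_N\}\cap\Sigma$. The usual root mean square estimation error is

$$E_N(P)=\sup\{|u(P)|:\ \|u\|\le1,\ u(Q_1)=\dots=u(Q_N)=0\}.$$

In the three lemmas below we apply the Kelvin transform and keep the same letters. This only multiplies each observation by a non-zero factor. Potentials become harmonic in the unit ball, and $\mathcal P$ becomes the space of harmonic polynomials without terms of degree 0 or 1. The closed exterior of $\Sigma$, with the point at infinity, becomes a compact $C^2$ domain $G\subset\{|x|\le\rho\}$, where $\rho<1$.

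Fix $\rho<\rho_1<q<1$. By the addition theorem, for $n\ge0$,

$$|T_{>n}(x)|\le Aq^n,\qquad|u_{>n}(x)|\le Aq^n\|u\|\qquad(|x|\le\rho_1,\ u\in H_C). \tag{4.2}$$

By Parseval's identity and (4.1), every potential $f$ satisfies

$$\|f_{\le n}\|\le A^n\max_{|x|\le\rho}|f|. \tag{4.3}$$

**Lemma 7** — *For any $N$ points of $G\setminus\{0\}$ there is $v\in\mathcal P$, with $\|v\|\le AN$, that has the same value and gradient as $T$ at each of them.*

*Proof.* List the origin twice and then each given point twice, as $y_0,\dots,y_l$ with $l=2N+1$. For $f$ smooth on a convex set containing these nodes, the polynomial

$$\pi_f(x)=\sum_{j=0}^l\int_{\Delta_j}D^jf\Big(\sum_{i=0}^jt_iy_i\Big)[x-y_0,\dots,x-y_{j-1}]\,dt$$

has the same value and gradient as $f$ at every double node (Kergin, 1980; Micchelli, 1980). Here $\Delta_j$ is the simplex $t_i\ge0$, $\sum t_i=1$, with volume $1/j!$.

If $f$ is harmonic, the tensors $D^jf$ have zero trace, so $\pi_f$ is harmonic. If $f$ is a potential, the double node at the origin gives $\pi_f\in\mathcal P$. The interior estimates for harmonic functions give

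$$|D^jf(y)|\le A^jj!\max_{|x|\le\rho_1}|f|\qquad(|y|\le\rho).$$

With (4.3) it follows that $\|\pi_f\|\le A^l\max_{|x|\le\rho_1}|f|$.

Take $f=T_{>n}$, where $n$ is a sufficiently large fixed multiple of $N$. Then $\|\pi_f\|\le1$ by (4.2). By (1.2), $v=T_{\le n}+\pi_f$ has norm at most $n+2$. ∎

The next lemma is the usual norming set argument, cf. Jetter, Stöckler and Ward (1999).

**Lemma 8** — *On $G$ we have $E_N\le Ae^{-c/h_N}$.*

*Proof.* Every point of $\partial G$ is touched by a ball of fixed radius contained in $G$. Bernstein's inequality on the great circles of these balls bounds the tangential derivatives on $\partial G$ of a polynomial $\pi$ of degree $\le n$ by $An\max_G|\pi|$.

Let $\|u\|\le1$, let $u$ vanish at the observation points, and put $\pi=u_{\le n}$. By (4.2), $|\pi|\le Aq^n$ at those points. The maximum of $|\pi|$ on $G$ is attained on $\partial G$, at a point joined to an observation point by a path in $\partial G$ of length at most $Ah_N$. Thus

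$$\max_G|\pi|\le Aq^n+Anh_N\max_G|\pi| .$$

Choose $n=\lfloor1/(2Ah_N)\rfloor$ and apply (4.2) once more. ∎

**Lemma 9** — *Let $B$ be a closed ball in the interior of $G\setminus\{0\}$. There are constants $A_0,A$ with the following property. If $X_0\subset G\setminus\{0\}$ has $M\ge1$ points and $L\ge A_0M$ is an integer, one can add to $X_0$ at most $AL^2$ points of $B$ so that the resulting set $X$ satisfies*

$$\max_G|T-S_XT|\ge\sqrt L\;e^{-A\sqrt M}.$$

*Proof.* *Choice of a plane and a point.* Consider the planes containing the axis through the origin and the centre of $B$. Reflection in such a plane is an isometry of $H_C$. The average of these reflections is the orthogonal projector onto the zonal functions, which is a non-negative operator. So, for one of these planes, the even part $T^+$ satisfies

$$\|T^+_{\le L}\|^2\ge\tfrac12\|T_{\le L}\|^2\ge\tfrac12L^2. \tag{4.4}$$

Call this plane $z=0$. Let $U$ be the disc in it that is concentric with $B$ and has half its radius.

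There are $j$ independent harmonic forms of degree $j$ that are odd in $z$. Hence some odd $u_0\in\mathcal P$ of degree $n_0\le A\sqrt M$ vanishes on $X_0$ and has norm 1. With $g=\partial_zu_0|_{z=0}$,

$$u_0=\sum_j\frac{(-1)^jz^{2j+1}}{(2j+1)!}(\partial_x^2+\partial_y^2)^jg .$$

On any fixed bounded subset of $\mathbb C^2$, the polynomial $g$ is bounded by $A^{n_0}\max_U|g|$. Cauchy's estimates and (4.3) then give $1\le A^{n_0}\max_U|g|$. So there is $O\in U\setminus X_0$ such that the functional $\Lambda u=\partial_zu(O)$ satisfies

$$|\Lambda u_0|\ge\delta:=e^{-A\sqrt M}.$$

*A large increment of the norm.* Let $J_ku$ be the homogeneous part of degree $k$ of the Taylor series of $u|_{z=0}$ at $O$. Let $s_k\in H_C$ be the function of least norm that agrees with $T$ on $X_0$ and under $\Lambda,J_0,\dots,J_k$. These functionals are independent by lemma 1, since the Cauchy data of a harmonic polynomial on a plane can be prescribed freely. Lemma 7 gives $\|s_0\|\le AM$.

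We claim that $\|s_n\|\ge L/2$ when $n$ is a sufficiently large fixed multiple of $L$. Suppose not. By (4.2), the function $e=(T-s_n)^+$ is bounded by $AL$ for $|x|\le\rho_1$. It is harmonic and even, and $J_0e=\dots=J_ne=0$. So all its derivatives of order $\le n$ vanish at $O$.

For $|x|\le\rho$, the function $t\mapsto e(O+t(x-O))$ extends holomorphically, with bound $AL$, to a fixed convex neighbourhood of $[0,1]$. Schwarz's lemma, after a conformal mapping, gives $|e(x)|\le ALq_1^n$ with a fixed $q_1<1$. By (4.3), a large enough ratio $n/L$ makes $\|e_{\le L}\|\le1$. Then (4.4) gives $\|s_n\|\ge L/\sqrt2-1\ge L/2$ for $L\ge5$, a contradiction.

If $A_0$ is large, it follows that for some $k$ with $1\le k\le n$,

$$d^2:=\|s_k\|^2-\|s_{k-1}\|^2\ge cL .$$

*Bending the plane.* Let $W$ be the span of the representers of the functionals that define $s_k$. Let $w$ be the projection of $u_0/\Lambda u_0$ onto $W$. Then $w$ vanishes on $X_0$ and under $J_0,\dots,J_k$, while $\Lambda w=1$ and $\|w\|\le1/\delta$.

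Choose $t=\pm\delta d$ with $t\langle s_{k-1},w\rangle\le0$, and put

$$v=s_{k-1}+tw,\qquad\varphi=J_k(T-s_{k-1})/t .$$

Then $\|v\|\le\|s_k\|$, and $\varphi$ is a form of degree $k$ in two variables. Consider the independent observations

$$u|_{X_0},\qquad J_0u,\ \dots,\ J_{k-1}u,\qquad J_ku+\varphi\,\Lambda u. \tag{4.5}$$

Their representers span a hyperplane of $W$. So the elements of $W$ that agree with $T$ under (4.5) form a line. Both $s_k$ and $v$ lie on it, and $\Lambda(v-s_k)=t\ne0$.

The collocation solution $\hat u$ for (4.5) is the point of this line nearest the origin. Since $\|v\|\le\|s_k\|$, we have $\hat u=s_k+\theta(v-s_k)$ with $\theta\ge\frac12$. Hence

$$|\Lambda(\hat u-T)|\ge\tfrac12\delta d\ge c\,\delta\sqrt L. \tag{4.6}$$

*Return to point values.* Apart from the values on $X_0$, the observations (4.5) are the Taylor coefficients of order $\le k$ of

$$(x,y)\mapsto u\big(O+(x,y,\varphi(x,y))\big).$$

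Let $X$ consist of $X_0$ and the points $O+(\varepsilon i,\varepsilon j,\varphi(\varepsilon i,\varepsilon j))$, for integers $i,j\ge0$ with $i+j\le k$. There are at most $AL^2$ new points, and they lie in $B\setminus X_0$ for small $\varepsilon$.

The evaluations at the new points span the same space as the forward difference quotients of total order $\le k$. As $\varepsilon\to0$, these quotients converge to the corresponding derivatives, both on $T$ and in the dual norm of $H_C$; the latter follows from (4.2) and the interior estimates. The limiting Gram matrix is invertible, so $S_XT\to\hat u$ in $H_C$.

For small $\varepsilon$, (4.6) therefore holds for $S_XT$ with $c/2$ in place of $c$. Since $|\Lambda f|\le A\max_B|f|$ for harmonic $f$, the lemma follows. ∎

We now return to the exterior variables.

**Theorem (4.I).** — *Let $T$ satisfy (4.1), let $\Sigma$ be as above, and use the empirical covariance of $T$.*

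*(i) There are $A,c>0$, depending only on $T$ and $\Sigma$, such that for every network on or outside $\Sigma$, and every $P$ on or outside $\Sigma$,*

$$|T(P)-\hat T_N(P)|\le A\,N\,E_N(P),\qquad E_N(P)\le A\,e^{-c/h_N}.$$

*In particular $\hat T_N\to T$ uniformly there if $\limsup h_N\log N<c$.*

*(ii) For every ball $B$ outside $\Sigma$ there is a network in $\Sigma\cup B$ with*

$$\sup_Nh_N\log N<\infty,\qquad\limsup_{N\to\infty}\ \max_\Sigma|T-\hat T_N|=\infty .$$

*Proof.* (i) Put $X=\{Q_1,\dots,Q_N\}$ and apply lemma 7 to $X\cup\{P\}$. Then $\hat T_N=S_Xv$, and

$$|T(P)-\hat T_N(P)|=|(v-S_Xv)(P)|\le\|v\|\,E_N(P).$$

The second inequality is lemma 8.

(ii) Fix a sequence of distinct points of $\Sigma$ whose first $m$ terms have mesh at most $A/\sqrt m$. Such a sequence is obtained by always adding a point farthest from the previous ones. Start the network with its first term and proceed in stages.

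If $N_0$ points have been chosen, append the next $N_0$ terms of the fixed sequence. The network now has $M=2N_0$ points and mesh at most $A/\sqrt M$.

Apply lemma 9 with $L=\lceil e^{A_1\sqrt M}\rceil$, where $A_1$ is a large constant, and append the points of $B$ that it provides. The new total $N_1$ satisfies $\log N_1\le A\sqrt M$. By the maximum principle, the error on $\Sigma$ is then at least $c\,e^{\sqrt M}$.

For $M\le N\le2N_1$ we have $h_N\le A/\sqrt M$ and $\log N\le A\sqrt M$. The next stage has $2N_1$ in place of $M$, so these ranges cover all $N\ge2$. ∎

REMARK 3 — Part (i) requires no separation of the points. For potentials satisfying (4.1) it gives convergence without smoothing, at the rate $e^{-c/\varepsilon}$, on all $\varepsilon$-grids of $\Sigma$ whose number of points is bounded by a fixed power of $1/\varepsilon$. This includes the case of a spherical Earth.

Two limits of these results should be stated. When all observations lie exactly on the sphere, Theorem (2.I) does not decide the behaviour of each individual potential whose boundary values are analytic, or are not Lipschitz. Also, the network of Theorem (4.I)(ii) uses points above $\Sigma$, and we do not know whether the logarithmic threshold is sharp for every $T$ when only surface points are allowed.
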